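# Parallel Tempering with Latent Allocations: a Sharp Exponential Bound for Well-Separated Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an assumption of efficient local exploration, Syed, Bouchard-Côté, Deligiannidis and Doucet showed that the round trip rate of non-reversible parallel tempering (PT) tends to $(2+2\Lambda)^{-1}$, where $\Lambda$ is the communication barrier. Their experiments suggest that extra chains compensate when the assumption fails. We determine how far this extends on the mixture model of those experiments: a univariate Gaussian mixture with unknown variances and sampled allocation variables, annealed from prior to posterior. For $n$ observations from a correctly specified $K$-component mixture, we show that $\Lambda=O(\sqrt n)$. Yet, as $n$ and then the separation of the clusters tend to infinity, the best stationary round trip rate is $K^{-(1+o(1))n_{\min}}$, where $n_{\min}$ is the size of the smallest cluster. The upper bound covers every schedule, every communication scheme, and any subexponential number of chains and Gibbs-type local moves. Non-reversible PT attains it with a bounded number of chains. For two equal clusters, a separation of 15 standard deviations already makes the rate exponentially small. Summing out the allocations before annealing restores a polynomial rate.

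## 1 Introduction

The posterior of a $K$-component mixture model with an exchangeable prior has $K!$ symmetric modes, one for each labelling of the components. When the clusters are well separated, a Gibbs sampler rarely moves between them. The correct weights of the modes are known, so label switching is a standard test for samplers of multimodal distributions, and tempering is a standard way to pass it [6, 7]. We show that, in a common formulation of the model, tempering needs exponential time to do so, and we find the exponent for widely separated clusters.

### 1.1 Round trips and the communication barrier

Parallel tempering (PT) [2] runs $N+1$ chains with targets $\pi^{(\beta_i)}\propto L^{\beta_i}\pi_0$, where $\pi_0$ is the prior and $L$ the likelihood, and lets the chains exchange states. Its *round trip rate* $\tau$ counts how often a state travels from the prior to the posterior and back.

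Syed et al. [1] analysed the deterministic even-odd (DEO) exchange scheme of [3]. They assumed *efficient local exploration* (ELE), meaning that the energy $V=-\log L$ is refreshed independently between exchanges. If $r_i$ is the rejection probability of the swap between chains $i-1$ and $i$, their results give

$$
\tau=\Big(2+2\sum_{i=1}^N\frac{r_i}{1-r_i}\Big)^{-1}\longrightarrow\frac1{2+2\Lambda},\qquad \Lambda=\frac12\int_0^1\mathbb E\big|V_1^{(\beta)}-V_2^{(\beta)}\big|\,d\beta, \tag{1}
$$

as the schedule is refined. Here $V_1^{(\beta)},V_2^{(\beta)}$ are the energies of two independent draws from $\pi^{(\beta)}$. Later work on ergodicity [4] and optimal scaling [5] uses assumptions of the same kind.

ELE is presented in [1] as a model, supported by experiments. One of these uses a two-component Gaussian mixture whose allocation variables are deliberately kept in the state, as they must be in models where they cannot be summed out. There the energy mixes well at the posterior even though the labels do not switch. Further experiments suggest that increasing $N$ repairs violations of ELE [1, Section 7.2]. The authors also observe two peaks in the local barrier of the mixture model, and propose phase transitions in clustering models as a topic for future work.

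### 1.2 Tempering and phase transitions

Tempering mixes rapidly on several symmetric bimodal targets [8, 9]. It mixes slowly on the mean-field Potts model, which has a first-order phase transition [10], and on high-dimensional targets whose modes have unequal widths [11]. Changing the annealing path can help in these examples [10, 12].

The work closest to ours is that of Bhatnagar and Randall [10], from whom we take the strategy of finding a cut that is narrow at every temperature. For Gaussian mixture models, Tosh and Dasgupta [13] proved lower bounds for the untempered Gibbs sampler, and phase transitions in annealed clustering go back to Rose, Gurewitz and Fox [14]. These works do not determine the performance of PT on a correctly specified mixture posterior with a fixed number of parameters.

### 1.3 Overview of our contributions

Section 2 defines the model and the algorithms, which are run in stationarity. Each local move either keeps the parameters fixed or changes at most $\sqrt n$ allocations. Section 3 bounds the round trip rate and the effective sample size of all such algorithms.

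Section 4 contains the main result, Theorem 2. In the limit of large separation, each observation in the smallest cluster divides the best round trip rate by $K$, although $\Lambda=O(\sqrt n)$. The cause is a first-order phase transition, which we locate. The matching lower bound on $\tau$ holds for DEO with a Gibbs sampler and does not assume ELE.

Section 5 gives an explicit separation at which the rate is exponentially small, and examines the effect of adding a spare component or summing out the allocations. Proofs are in the appendices.

## 2 Setup and notation

### 2.1 Data and model

Fix $K\ge2$, distinct centres $a_1,\dots,a_K\in\mathbb R$, and probabilities $p_1\ge\dots\ge p_K=q>0$. The observations are

$$
y_j=a_{c_j}+s\xi_j,\qquad c_j\sim p,\quad \xi_j\sim N(0,1),
$$

with all $c_j$ and $\xi_j$ independent. *Cluster* $c$ is the set $\{j\le n:c_j=c\}$, of size $n_c$. Thus $n_{\min}=\min_cn_c\sim qn$. Write

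$$
\Delta=\max_{c,c'}|a_c-a_{c'}|,\qquad R=\Delta/s,\qquad \rho=\log R,\qquad H=-\sum_cp_c\log p_c .
$$

We assume that the *separation* $R$ is at least 2, and vary it through $s$. The word *eventually* means "for almost every data sequence and all sufficiently large $n$".

The fitted model has $K'$ *components*, with $K'=K$ unless stated otherwise. Its parameter is $\theta=(w,\mu,\sigma)$, with independent priors

$$
w\sim\text{Unif(simplex)},\qquad \mu_k\sim N(0,\sigma_0^2),\qquad \sigma_k\sim\text{Unif}(\sigma_{\min},\sigma_{\max}),
$$

where $0\le\sigma_{\min}<s$ and $\sigma_{\max}\ge\Delta$. Given $\theta$, the allocations $z_j$ are independent with law $w$, and $y_j\sim N(\mu_{z_j},\sigma_{z_j}^2)$. The example in [1] has $K'=2$, $\sigma_{\min}=0$ and $\sigma_0=\sigma_{\max}=100$. Taking $\sigma_{\min}>0$ makes the integrability assumption (A3) of [1] hold.

The state is $x=(\theta,z)$, with prior $\pi_0$. Up to an additive constant, the negative log-likelihood is

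$$
V(x)=\sum_{j=1}^n\Big\{\log\frac{\sigma_{z_j}}s+\frac{(y_j-\mu_{z_j})^2}{2\sigma_{z_j}^2}-\frac12\Big\}.
$$

Set $\mathcal Z(\beta)=\pi_0(e^{-\beta V})$, $\pi^{(\beta)}=e^{-\beta V}\pi_0/\mathcal Z(\beta)$ and $\pi=\pi^{(1)}$.

### 2.2 Local exploration kernels

An *elementary move* at $\beta$ is a $\pi^{(\beta)}$-invariant kernel each of whose transitions either

- leaves $\theta$ unchanged, or
- changes at most $\sqrt n$ allocations, with no restriction on $\theta$.

Reversibility is not required. Any update of $z$ given $\theta$, or of $\theta$ given $z$, is elementary. This includes exact block Gibbs updates and coordinate-wise slice sampling. A collapsed Gibbs update of one allocation, followed by a draw of $\theta$ given $z$, is also elementary. Split-merge moves in general are not.

### 2.3 Communication kernels and performance metrics

A *PT algorithm* has a schedule $0=\beta_0<\dots<\beta_N=1$ and starts from $\boldsymbol\pi=\bigotimes_i\pi^{(\beta_i)}$. Each scan has two phases.

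1. A $\boldsymbol\pi$-invariant kernel, which may depend on the scan number, permutes the $N+1$ states.
2. Chain 0 is redrawn from $\pi_0$, and each other chain independently makes at most $n_{\rm expl}$ elementary moves, where $n_{\rm expl}\ge1$.

All these choices may depend on the data. DEO proposes the swaps $(i,i+1)$ for even $i$ and for odd $i$ in alternate scans, and accepts them by the Metropolis rule. Random even-odd swaps and exact resampling of the whole permutation are also allowed.

A *replica* is a state followed through the permutations. It makes a *restart* when it travels from chain 0 to chain $N$, and completes a *round trip* when it next returns to chain 0. If $\mathcal R_t$ is the total number of round trips in $t$ scans, then $\tau=\limsup_t\mathbb E[\mathcal R_t]/t$, the expectation being conditional on the data.

Let $X^i_t$ be the state of chain $i$ after scan $t$. The effective sample size of a function $\Psi$ is

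$$
\mathrm{ESS}(\Psi)=\mathrm{Var}_\pi(\Psi)\Big/\mathrm{Var}\Big(\frac1{n_{\rm scan}}\sum_{t=1}^{n_{\rm scan}}\Psi(X_t^N)\Big).
$$

## 3 Non-asymptotic analysis

For a permutation $\gamma$ of $\{1,\dots,K\}$, let $d_\gamma(z)=\#\{j:z_j\ne\gamma(c_j)\}$. Fix an integer $0\le J<n_{\min}$ and define

$$
O_\gamma=\{d_\gamma\le J\},\qquad O=\bigcup_\gamma O_\gamma,\qquad B=\{J-\sqrt n<d_{\rm id}\le J\}.
$$

The sets $O_\gamma$ are disjoint neighbourhoods of the $K!$ correct allocations, and $B$ is the boundary layer of one of them. Let $\Psi=\mathbb 1_{O_\gamma}-\mathbb 1_{O_{\gamma'}}$ for some $\gamma\ne\gamma'$. Its average compares the weights of two modes.

**Theorem 1.** *Let $\kappa=2K!\,(n+1)\sup_{\beta\in[0,1]}\pi^{(\beta)}(B)$. Every PT algorithm satisfies*

$$
\tau\le\pi_0(O)+\pi(O^c)+Nn_{\rm expl}\,\kappa .
$$

*If moreover $\Gamma:=K!\,n_{\rm scan}\{2\pi_0(O)+Nn_{\rm expl}\kappa\}<\pi(O)$, then*

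$$
\mathrm{ESS}(\Psi)\le\frac{(N+1)\,\pi(O)}{(\pi(O)-\Gamma)^2}.
$$

The proof is in Appendix A. A block update of $z$ can change every allocation and so jump over $B$. However, $d_{\rm id}$ has a unimodal law given $\theta$, so such a jump is at most $n$ times as likely as a visit to $B$.

The second bound concerns what a user would observe. Swaps may bring differently labelled replicas to the target chain, so that its trace plot shows label switching. As long as no replica changes its labelling, the run still holds only about $N+1$ draws' worth of information on the weights of the modes.

## 4 Asymptotic analysis

### 4.1 The communication barrier

**Proposition 1.** *For each fixed $R$, almost surely $\Lambda=O(\sqrt n)$. For every $N\ge4\Lambda$ there is a schedule with all $r_i\le1/2$ and $\sum_ir_i/(1-r_i)\le4\Lambda$.*

See Appendix C for the proof. Formula (1) therefore predicts a rate of order at least $n^{-1/2}$, using $O(\sqrt n)$ chains.

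### 4.2 The phase transition

For $u\in[q,1]$ let

$$
T(u)=\sum_c\min(u,p_c),\qquad b(u)=\log\frac{T(u)}u .
$$

The function $b(u)$ decreases strictly and continuously from $\log K$ to 0. Let $u(b)$ be its inverse, extended by $u(b)=q$ for $b\ge\log K$, and put

$$
F(b)=\sum_cp_c\log\max\{p_c,u(b)\}.
$$

**Proposition 2.** *Let $K'\in\{K,K+1\}$, $b\ge0$ and $\epsilon>0$. For all sufficiently large $R$, eventually*

$$
\Big|\frac1n\log\mathcal Z(b/\rho)-F(b)\Big|\le\epsilon,\qquad\Big|\frac1n\log\mathcal Z(1)+H\Big|\le\epsilon .
$$

The proof is in Appendix D. Differentiation gives $F'(b)=-T(u(b))$ for $b<\log K$, and $F'(b)=0$ for $b>\log K$. So $F'$ jumps by $Kq$, and the limit has a first-order transition, corresponding to

$$
\beta=\frac{\log K}{\log R}.
$$

For two clusters of unequal weight there is also a continuous transition at $b=\log(1/p_1)$, where $F''$ jumps. This is qualitatively consistent with the two peaks observed in [1].

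### 4.3 The round trip rate

By the *Gibbs kernel* we mean the elementary move that redraws either $\theta$ given $z$ or $z$ given $\theta$, each with probability $1/2$.

**Theorem 2.** *For every $\epsilon>0$ there are $R_0$ and $N_0$ such that, for each $R\ge R_0$, the following hold eventually.*

*(a) Every PT algorithm of Section 2.3 satisfies*

$$
\tau\le Nn_{\rm expl}\,e^{-n(q\log K-\epsilon)} .
$$

*(b) DEO with the Gibbs kernel, $n_{\rm expl}=1$, $N=N_0$ and the schedule*

$$
\beta_i=\frac i{N-1}\,\frac{\log K}{\log R}\quad(0\le i<N),\qquad\beta_N=1,
$$

*satisfies $\tau\ge e^{-n(q\log K+\epsilon)}$.*

**Corollary 1.** *In Theorem 2, one can choose $R_0$ and $\eta>0$ so that, with $J=\lfloor\eta n\rfloor$, almost surely $\mathrm{ESS}(\Psi)\le(1+o(1))(N+1)$ whenever $n_{\rm scan}Nn_{\rm expl}\le e^{n(q\log K-\epsilon)}$.*

Appendix E proves part (a) and the corollary, and Appendix F proves part (b).

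The exponent has a simple interpretation. A component holding a positive fraction of two clusters must have a large variance. At $\beta=b/\rho$, each observation in such a *broad* component costs a factor of about $e^{-b}$. Suppose that one broad component takes $qn$ observations from every cluster and the others are allocated correctly. Relative to the correct allocation, this family gains a factor $K^{Kqn}$ in prior mass and pays $e^{-bKqn}$. The two balance at $b=\log K$.

To pass between these phases, a replica must visit allocations that are nearly correct but still have a broad component. These gain almost no prior mass and pay for about $qn$ observations or more. At the transition the cost is $K^{-qn}$, and other temperatures are no better.

## 5 Examples

### 5.1 Two clusters at a finite separation

Theorem 2 leaves $R_0$ unspecified. The slowdown does not need an extreme separation.

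**Theorem 3.** *Let $K=2$, $p_1=p_2=1/2$ and $R\ge15$. There is $c>0$ such that, eventually, every PT algorithm of Section 2.3 satisfies $\tau\le Nn_{\rm expl}\,e^{-cn}$. With $J=\lfloor n/100\rfloor$, almost surely $\mathrm{ESS}(\Psi)\le(1+o(1))(N+1)$ whenever $n_{\rm scan}Nn_{\rm expl}\le e^{n/40}$.*

See Appendix G for the proof. The constants are not optimized.

### 5.2 A spare component

Redundant components are known to ease label switching in practice [18]. Here a spare component can act as the broad one and empty gradually while all the others stay narrow.

**Proposition 3.** *Let $K'=K+1$. For every $\epsilon>0$ there are $R_0$ and $N_0$ such that, for each $R\ge R_0$, the algorithm of Theorem 2(b) eventually satisfies $\tau\ge e^{-\epsilon n}$.*

This is proved together with Theorem 2(b) in Appendix F.

### 5.3 Marginalized allocations

**Proposition 4.** *Fix $R$ and take $\theta$ alone as the state, with the allocations summed out of the likelihood before annealing. There is $C<\infty$ such that DEO with $N=1$ and any invariant local kernels eventually satisfies $\tau\ge n^{-C}$.*

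The proof is in Appendix H. The posterior of $\theta$ is the same as in Theorem 2. The exponential cost therefore comes from annealing the likelihood conditional on the allocations.

## 6 Discussion

On one of the models used to motivate it, formula (1) cannot be extended to Gibbs-type exploration even up to polynomial factors. For widely separated clusters, reaching a fixed fraction of $(2+2\Lambda)^{-1}$ requires $Nn_{\rm expl}\ge K^{(1-o(1))n_{\min}}$. The stationary swap rates give no warning, since all of them can be kept above one half. This does not contradict the experiments in [1], which use particular data sets of at most 300 observations.

We do not know the exact exponent at finite $R$, or the smallest separation at which it is positive. Proposition 3 shows only that the exponent vanishes as $R\to\infty$, and leaves open whether a spare component gives a polynomial rate. Our upper bounds do not cover split-merge moves or other annealing paths.

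# Supplementary material

## A Proof of Theorem 1

**One move.** Let $X=(\theta,z)\sim\pi^{(\beta)}$, and let $X'=(\theta',z')$ be the result of an elementary move. We claim that

$$
\mathbb P(X\in O_{\rm id},\,X'\notin O_{\rm id})\le(n+1)\,\pi^{(\beta)}(B). \tag{2}
$$

An exit that changes at most $\sqrt n$ allocations must start in $B$. It remains to treat exits with $\theta'=\theta$.

Given $\theta$, the allocations are independent under $\pi^{(\beta)}$. Thus $d=d_{\rm id}$ is a sum of independent Bernoulli variables, and its mass function is log-concave, hence unimodal. Let $G$ be the set of $\theta$ for which it has a mode at or above $J$. Then

$$
\pi^{(\beta)}(d\le J\mid\theta)\le n\,\pi^{(\beta)}(d=J\mid\theta)\quad\text{for }\theta\in G,
$$

$$
\pi^{(\beta)}(d>J\mid\theta)\le n\,\pi^{(\beta)}(d=J\mid\theta)\quad\text{for }\theta\notin G .
$$

An exit with $\theta'=\theta$ lies in the event $\{\theta\in G,\,d(z)\le J\}\cup\{\theta'\notin G,\,d(z')>J\}$. Both $X$ and $X'$ have law $\pi^{(\beta)}$, so this event has probability at most $n\pi^{(\beta)}(d=J)$. This proves (2).

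The same bound holds for every $O_\gamma$, by the symmetry of $\pi^{(\beta)}$. By invariance, entries and exits are equally likely. Hence the move changes one of the indicators $\mathbb 1_{O_\gamma}$ with probability at most $\kappa$.

**Round trips.** Each round trip contains a restart. For a given restart, let $t_0$ be the last scan that the replica ends in chain 0, and $t_1$ the next scan that it ends in chain $N$. At least one of three events occurs:

- $X^0_{t_0}\in O$;
- $X^N_{t_1}\notin O$;
- an elementary move between these times takes the replica into $O$.

Different restarts have different $t_0$, different $t_1$ and disjoint sets of moves. The expected numbers of these events per scan are at most $\pi_0(O)$, $\pi(O^c)$ and $Nn_{\rm expl}\kappa$. This gives the first bound.

**Effective sample size.** Let $S_t=\sum_i\Psi(X^i_t)$. By symmetry, $\pi^{(\beta)}(\Psi)=0$ and $\pi^{(\beta)}(\Psi^2)=2\pi^{(\beta)}(O)/K!$. The chains are independent at any fixed time, so

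$$
\mathbb E S_0^2\le\frac{2(N+1)}{K!},\qquad\mathbb E[\Psi(X^N_t)S_t]=\frac{2\pi(O)}{K!}.
$$

Communication does not change the sum $\sum_i\Psi(X^i)$. An elementary move changes it with probability at most $\kappa$, and a redraw of chain 0 with probability at most $2\pi_0(O)$. Each change has size at most 2. Hence $\mathbb E|S_t-S_0|\le2\Gamma/K!$ for $t\le n_{\rm scan}$.

The time average $\bar\Psi$ therefore satisfies $\mathbb E[\bar\Psi S_0]\ge2(\pi(O)-\Gamma)/K!$. By Cauchy–Schwarz,

$$
\mathrm{Var}(\bar\Psi)\ge\frac{2(\pi(O)-\Gamma)^2}{K!\,(N+1)},
$$

which gives the second bound. ∎

## B Estimates for the normalizing constant

Here $K'\in\{K,K+1\}$, and all estimates hold eventually. Constants $C$ and $C_\delta$ do not depend on $R$ or $n$. Terms $o(n)$ may depend on $R$, the prior and the data sequence, but are uniform in $z$ and $\beta$.

If the components have sizes $m_k$, then

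$$
\pi_0(z)=\frac{(K'-1)!\prod_km_k!}{(n+K'-1)!}=\exp\Big\{\sum_km_k\log\frac{m_k}n+o(n)\Big\}. \tag{3}
$$

### B.1 Upper bounds

Call a component *$\delta$-mixed* if it holds at least $\delta n$ observations from each of two clusters. Let $g_\delta(z)$ be the fraction of all observations that lie in such components.

**Lemma 1.** *For every $R$, $\mathcal Z(3/2)\le e^{Cn}$. For each $\delta\in(0,1)$, all sufficiently large $R$, and all $z$ and $\beta\in[0,1]$,*

$$
\mathcal Z(\beta)\,\pi^{(\beta)}(z)\le\pi_0(z)\exp\{-\beta n(\rho\,g_\delta(z)-C_\delta)+o(n)\}. \tag{4}
$$

*Proof.* Given $z$, the prior expectation of $e^{-\beta V}$ factorizes over components. An empty component contributes 1. A singleton contributes a factor bounded uniformly in its observation and in $\beta\le3/2$. Indeed, by Jensen's inequality it suffices to take $\beta=3/2$, and then integration over $\mu$ leaves at most a multiple of $\sigma^{-1/2}$, which is integrable.

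A component with $m\ge2$ observations and empirical variance

$$
\hat\sigma^2=m^{-2}\sum_{j<j'}(y_j-y_{j'})^2
$$

contributes at least $m\log(\hat\sigma/s)$ to $V$, whatever its parameters. We show that this is at least $-2n$.

By Borel–Cantelli, all gaps between observations exceed $n^{-4}$. So if $m\le n^{2/3}$, the contribution is at least $-o(n)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, every interval of length $l$ holds at most $nl/(s\sqrt{2\pi})+n^{3/5}$ observations. By Chebyshev's inequality, some interval of length $4\hat\sigma$ holds at least $3m/4$. For $m>n^{2/3}$ this gives $\hat\sigma/s\ge m/(3n)$, and the contribution is at least $m\log(m/3n)\ge-2n$. The first claim follows.

Let $\Delta_0$ be the smallest distance between centres. For large $R$, fewer than $\delta n/2$ observations are more than $\Delta_0/4$ from their own centre. A $\delta$-mixed component then contains two groups of at least $\delta n/2$ observations, at distance at least $\Delta_0/2$ from each other. So $\hat\sigma\ge\delta\Delta_0/4$, and its contribution is at least $m\rho-n\log(4\Delta/(\delta\Delta_0))$. This proves (4). ∎

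### B.2 Lower bounds

For $u\in[0,1]$ set $v_c=\min(u,p_c)$, except that $v_K=q$ for all $u$ when $K'=K$. Let $T(u)=\sum_cv_c$. This agrees with Section 4.2 for $u\ge q$.

Let $\mathcal A(u)$ be the set of allocations in which exactly $\lfloor n_cv_c/p_c\rfloor$ observations of each cluster $c$ have label $K'$, and the rest have label $c$. The limiting component proportions are $\bar w_k(u)=p_k-v_k$ for $k<K'$, and $\bar w_{K'}(u)=T(u)$. The only element of $\mathcal A(0)$ is the correct allocation. Define

$$
f(u,b)=-H+\sum_cv_c\log\frac{T(u)}{v_c}-bT(u).
$$

Stirling's formula gives

$$
\frac1n\log|\mathcal A(u)|+\sum_k\bar w_k(u)\log\bar w_k(u)\longrightarrow f(u,0). \tag{5}
$$

Put $\bar a=K^{-1}\sum_ca_c$ and $\bar\sigma^2=s^2+K^{-1}\sum_c(a_c-\bar a)^2$. Then $s<\bar\sigma<\Delta$, and $\bar\sigma$ is bounded below uniformly in $R$. Call component $k$ *narrow* if $(\mu_k,\sigma_k)$ is within $1/\log n$ of $(a_k,s)$ in each coordinate. Call it *broad* if the same holds with $(\bar a,\bar\sigma)$. Each of these boxes has prior mass $e^{-o(n)}$.

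Since $\sum_j\xi_j^2=n+o(n)$, we have two energy bounds.

- **(E1)** If $z\in\mathcal A(u)$, component $K'$ is broad and the others are narrow, then $V\le n(\rho T(u)+C)$.
- **(E2)** If $z\in\mathcal A(0)$ and components $1,\dots,K$ are narrow, then $V=o(n)$.

Together with (3) and (5), they give, for fixed $u$ and all $\beta\in[0,1]$,

$$
\mathcal Z(\beta)\ge e^{n(f(u,\beta\rho)-C\beta)-o(n)},\qquad\mathcal Z(\beta)\ge e^{-nH-o(n)}. \tag{6}
$$

## C Proof of Proposition 1

Constants in this proof may depend on $R$ and the prior. The function $\psi=\log\mathcal Z$ is convex, with $\psi(0)=0$. Lemma 1 gives $\psi(\beta)\le C\beta n$ on $[0,3/2]$. Restricting every $(\mu_k,\sigma_k)$ to a fixed compact box of positive prior mass, with $\sigma_k>0$, gives $\psi(\beta)\ge-C\beta n-C$. Comparing $\psi$ at $\beta/2$, $\beta$ and $3\beta/2$, we obtain $|\psi'|\le C'n$ on $[1/n,1]$.

Let $\lambda(\beta)=\frac12\mathbb E|V_1^{(\beta)}-V_2^{(\beta)}|$. Since $\psi''$ is the variance of the energy, $\lambda\le\sqrt{\psi''/2}$. By Cauchy–Schwarz, the integral of $\lambda$ over $[\beta/2,\beta]\cap[1/n,1]$ is at most $\sqrt{C'\beta n}$. Summing over $\beta=1,\frac12,\frac14,\dots$ gives $O(\sqrt n)$.

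On $[0,1/n]$, $\mathcal Z$ is bounded above and below by positive constants, and $\lambda\le\pi^{(\beta)}(|V|)$. Hence

$$
\int_0^{1/n}\lambda\le C\int_0^{1/n}\pi_0(|V|e^{-\beta V})\,d\beta=C\,\pi_0\big(|1-e^{-V/n}|\big)\le C\big(1+\mathcal Z(1/n)\big)=O(1).
$$

The rejection probability between $\beta<\beta'$ is the total variation distance between $\pi^{(\beta)}\otimes\pi^{(\beta')}$ and $\pi^{(\beta')}\otimes\pi^{(\beta)}$. It is at most

$$
2\|\pi^{(\beta)}-\pi^{(\beta')}\|_{\rm TV}\le\int_\beta^{\beta'}\pi^{(t)}\big(|V-\pi^{(t)}(V)|\big)\,dt\le2\int_\beta^{\beta'}\lambda .
$$

A schedule with equal increments of $\int\lambda$ thus has $r_i\le2\Lambda/N\le1/2$, and the last claim follows. ∎

## D Proof of Proposition 2

Direct substitution gives $f(u,b(u))=F(b(u))$ for $u\in[q,1]$, and $F(b)=-H$ for $b\ge\log K$. So (6) provides both lower bounds.

For the upper bound at $b/\rho$, group allocations by their table $P=(P_{ck})$, where $nP_{ck}$ observations of cluster $c$ have label $k$. There are polynomially many tables. By (3) and Stirling's formula, a table has prior mass $e^{-nI(P)+o(n)}$, where $I(P)$ is its mutual information. Write $P_{\cdot k}$ for the column sums. Lemma 1 gives

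$$
\limsup_n\frac1n\log\mathcal Z(b/\rho)\le\max_{\mathcal M,P}\Big\{-I(P)-b\sum_{k\in\mathcal M}P_{\cdot k}\Big\}+\frac{bC_\delta}\rho .
$$

Here $\mathcal M$ is a set of columns, $P$ has row sums $p$, and each column outside $\mathcal M$ has at most one entry greater than $\delta$. By compactness and continuity, the maximum tends as $\delta\downarrow0$ to its value at $\delta=0$.

We bound that value by the duality argument of rate-distortion theory [15]. Put $\bar p_c=\max\{p_c,u(b)\}$. Then $p_c/\bar p_c\le1$ and $\sum_cp_c/\bar p_c\le e^b$. Applying Jensen's inequality in each column,

$$
\begin{aligned}
-I(P)-b\sum_{k\in\mathcal M}P_{\cdot k}-F(b)
&=\sum_{c,k}P_{ck}\log\frac{p_cP_{\cdot k}\,e^{-b\mathbb 1\{k\in\mathcal M\}}}{\bar p_cP_{ck}}\\
&\le\sum_kP_{\cdot k}\log\Big(e^{-b\mathbb 1\{k\in\mathcal M\}}\sum_{c:P_{ck}>0}\frac{p_c}{\bar p_c}\Big)\le0 .
\end{aligned}
$$

Taking $\delta$ small and then $R$ large proves the first estimate. Applying the last inequality to the limiting table of $\mathcal A(u)$, with $\mathcal M=\{K'\}$, also gives

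$$
f(u,b)\le F(b)\qquad(u\in[0,1],\ b\ge0). \tag{7}
$$

At $\beta=1$ we have $\mathcal Z(1)=(2\pi es^2)^{n/2}m(y)$, where $m$ is the marginal density of the data under the model. Let $p^*$ be the true density of one observation. The ratio $m(y)/\prod_jp^*(y_j)$ has mean 1, so it is eventually at most $n^2$. By the law of large numbers,

$$
\limsup_n\frac1n\log\mathcal Z(1)\le\frac12+\mathbb E\log\sum_cp_c\exp\Big\{-\frac12\Big(\xi_1+\frac{a_{c_1}-a_c}s\Big)^2\Big\}.
$$

The sum lies between $p_{c_1}e^{-\xi_1^2/2}$ and 1, and tends to the former as $s\to0$. By dominated convergence, the right side tends to $-H$. ∎

## E Proof of Theorem 2(a) and Corollary 1

**Lemma 2.** *Suppose that, uniformly in $\beta\in[0,1]$,*

$$
\mathcal Z(\beta)\pi^{(\beta)}(B)\le e^{n(\vartheta-H-\beta U_-)+o(n)},\qquad\mathcal Z(\beta)\ge e^{n(Kq\log K-H-\beta U_+)-o(n)} .
$$

*If $\alpha\in[0,1]$ and $\alpha U_+\le U_-$, then $\sup_\beta\pi^{(\beta)}(B)\le e^{-n(\alpha Kq\log K-\vartheta)+o(n)}$.*

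*Proof.* Take the geometric mean of the second hypothesis and the second bound in (6), with weights $\alpha$ and $1-\alpha$. Divide the first hypothesis by the result. ∎

Let $0<\eta<q/3$, $J=\lfloor\eta n\rfloor$ and $\delta=\eta/K^2$. We estimate the three terms in Theorem 1.

**The prior.** Let $H_2$ be the binary entropy. There are at most $e^{n(H_2(\eta)+\eta\log K)}$ allocations in $O_{\rm id}$, and their component proportions are within $\eta+o(1)$ of $p$. By (3),

$$
\pi_0(O_{\rm id})\le e^{n(\vartheta-H)},\qquad\text{where }\vartheta=\vartheta(\eta)\to0\text{ as }\eta\to0 .
$$

Since $p$ is a mixture that gives weight $Kq$ to the uniform law, concavity of entropy gives $H\ge Kq\log K$.

**The boundary layer.** If $z\in B$, then some component $k$ holds at least $\delta n$ observations from a cluster $c\ne k$. It also holds at least $(q-2\eta)n\ge\delta n$ from cluster $k$. Thus $g_\delta(z)\ge q-2\eta$.

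By (4), and by (6) with $u=q$, Lemma 2 applies with

$$
U_-=(q-2\eta)\rho-C_\delta,\qquad U_+=Kq\rho+C .
$$

For large $R$ we may take $\alpha=(q-3\eta)/(Kq)$. Hence

$$
\kappa\le\exp\{-n((q-3\eta)\log K-\vartheta)+o(n)\}.
$$

**The posterior.** Suppose that no component is $\delta$-mixed. Every cluster puts at least $\delta n$ observations in some component, and every component receives that many from at most one cluster. As $K'=K$, this defines a bijection $\gamma$ from clusters to components, and $d_\gamma(z)\le K(K-1)\delta n\le J$.

So $z\notin O$ implies $g_\delta(z)\ge2\delta$. By (4) and (6), for large $R$,

$$
\pi(O^c)\le e^{n(H+C_\delta-2\delta\rho)+o(n)}\le K^{-n}.
$$

Choose $\eta$ small and then $R$ large. Each of $\pi_0(O)$, $\pi(O^c)$ and $\kappa$ is eventually at most $e^{-n(q\log K-\epsilon/2)}$, and $\pi(O)\to1$. Both claims follow from Theorem 1. ∎

## F Proof of Theorem 2(b) and Proposition 3

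### F.1 A path bound for DEO

Tag a uniformly chosen replica. The states and the position of the tag have stationary law $\bar{\boldsymbol\pi}=\boldsymbol\pi\otimes\text{Unif}\{0,\dots,N\}$. A *block* is the variable $\theta$ or the variable $z$ of one chain. Let $\mathcal G$ be the set of configurations whose $N+1$ energies differ pairwise by at least 1.

**Lemma 3.** *Consider DEO with the Gibbs kernel. Let $\nu_0,\dots,\nu_m$ be probability measures with $\nu_j\le M\bar{\boldsymbol\pi}$, with the tag in chain 0 under $\nu_0$ and in chain $N$ under $\nu_m$. Suppose that for each $j<m$ one of the following holds:*

1. *$\nu_j$ and $\nu_{j+1}$ have the same marginal after one block is deleted;*
2. *$\nu_{j+1}$ is the image of $\nu_j$ under the swap of two adjacent chains, and $\nu_j(\mathcal G^c)\le1/(2m)$.*

*Then $\tau\ge c/(m^2M)$, where $c>0$ depends only on the schedule.*

*Proof.* We express $\tau$ as the Dirichlet form of a hitting probability, as is usual for capacities [16]. We then show that this form controls both kinds of step.

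**The Dirichlet form.** Adjoin the parity $\ell\in\{0,1\}$ of the next communication phase, taken uniform. This gives a stationary Markov chain $Y_t$. Let $h$ be the probability that the tag visits $N$ before 0, and let $h_\ell$ be its restriction to parity $\ell$.

The function $h$ is 0 when the tag is at 0, is 1 when it is at $N$, and is harmonic elsewhere. By stationarity,

$$
\tfrac12\mathbb E(h(Y_1)-h(Y_0))^2=\mathbb E\big[(1-h(Y_0))(h(Y_1)-h(Y_0))\big]=\mathbb E\big[h(Y_1);\ \text{the tag starts at }0\big].
$$

The right side is the rate at which the tagged replica begins restarts. For one replica, the numbers of restarts begun and of round trips completed differ by at most 2. So this rate is $\tau/(N+1)$.

Let $Q=\prod_iQ_i$ be the exploration operator on $L^2(\bar{\boldsymbol\pi})$, and put $g_\ell=Qh_{1-\ell}$. Let $\bar X\sim\bar{\boldsymbol\pi}$, and let $\bar X'$ result from communication with parity $\ell$. Splitting the increment of $h$ at the end of the communication phase gives

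$$
D:=\frac{4\tau}{N+1}=\sum_{\ell=0}^1\Big\{\langle h_{1-\ell},(I-Q^2)h_{1-\ell}\rangle+\mathbb E\big(g_\ell(\bar X')-h_\ell(\bar X)\big)^2\Big\}. \tag{8}
$$

**Block steps.** Let $\Pi$ be conditional expectation given everything except one block of chain $i$. The $Q_i$ are commuting self-adjoint operators between 0 and $I$. Hence

$$
I-Q^2\ge I-Q_i\ge\tfrac12(I-\Pi),\qquad I-Q^2\ge(I-Q)^2 .
$$

By (8),

$$
\|h_0-\Pi h_0\|^2\le2D,\qquad\|g_\ell-h_{1-\ell}\|^2\le D. \tag{9}
$$

In case 1, $\Pi h_0$ has the same integral under both measures. Therefore $|\nu_{j+1}(h_0)-\nu_j(h_0)|\le2\sqrt{2MD}$.

**Swap steps.** On $\mathcal G$, let $\mathsf S_\ell$ perform exactly those swaps of parity $\ell$ that increase the density of $\bar{\boldsymbol\pi}$. Those swaps are always accepted. Each of the others is rejected with probability at least $1-e^{-\beta_*}$, where $\beta_*$ is the smallest spacing in the schedule. Thus, given $\bar X\in\mathcal G$, we have $\bar X'=\mathsf S_\ell\bar X$ with probability at least $(1-e^{-\beta_*})^N$.

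Write $\phi\approx\phi'$ if $\|(\phi-\phi')\mathbb 1_{\mathcal G}\|\le C\sqrt D$, with $C$ depending only on the schedule. Communication with a fixed parity is reversible, so $(\bar X,\bar X')$ is exchangeable. Hence (8) gives

$$
h_\ell\approx g_\ell\circ\mathsf S_\ell,\qquad g_\ell\approx h_\ell\circ\mathsf S_\ell .
$$

The map $\mathsf S_\ell$ is idempotent, acts by one of at most $2^N$ coordinate permutations, and never decreases the density. The image of $\bar{\boldsymbol\pi}|_{\mathcal G}$ under it is therefore at most $2^N\bar{\boldsymbol\pi}|_{\mathcal G}$. Composing the first relation with $\mathsf S_\ell$ gives $h_\ell\circ\mathsf S_\ell\approx g_\ell\circ\mathsf S_\ell$.

It follows that $h_\ell\approx g_\ell$, and then from (9) that $h_0\approx h_1$. In particular, $h_0\approx g_\ell\circ\mathsf S_\ell$ for both parities. The function $\mathbb 1_{\mathcal G}\,g_\ell\circ\mathsf S_\ell$ is unchanged by any swap of parity $\ell$. So in case 2,

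$$
|\nu_{j+1}(h_0)-\nu_j(h_0)|\le2C\sqrt{MD}+\frac1{2m}.
$$

Summing over $j$, and using $\nu_0(h_0)=0$ and $\nu_m(h_0)=1$, gives $1\le C'm\sqrt{MD}+1/2$. ∎

### F.2 Construction of the path

Write $b_i=i\log K/(N-1)$ and $u_i=u(b_i)$ for $0\le i<N$. Then $1=u_0>\dots>u_{N-1}=q$. Fix a small $\zeta>0$.

**Laws for one chain.** For $|u-u'|\le\zeta$, let $\chi(u,u')$ be the law under which the following are independent:

- $z$ is uniform on $\mathcal A(u)$;
- $w$ is uniform on the part of the simplex where $w_k\ge(\bar w_k(u')+K\zeta)/(1+2KK'\zeta)$ for all $k$;
- $(\mu_k,\sigma_k)$ is uniform on the narrow box for $k<K'$, and on the broad box for $k=K'$.

The set of weights has positive volume, independent of $n$. On it the weights are bounded away from 0, and $w_k\ge\bar w_k(u)/(1+2KK'\zeta)$. Let $\chi^*$ be $\chi(0,0)$ with component $K$ made narrow. This changes nothing when $K'=K+1$.

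By (5) and (E1),

$$
\frac{d\chi(u,u')}{d\pi^{(\beta)}}\le\mathcal Z(\beta)\exp\{n(-f(u,\beta\rho)+C\beta+2KK'\zeta)+o(n)\}.
$$

Given $\epsilon'>0$, take $\zeta$ small and then $R$ large. Since $\beta_i\le\log K/\rho$ for $i<N$, Proposition 2 gives

$$
\chi(u,u')\le e^{n(F(b_i)-f(u,b_i)+\epsilon')}\,\pi^{(\beta_i)}\qquad(i<N). \tag{10}
$$

Using (E2) in place of (E1) gives $\chi^*\le e^{n\epsilon'}\pi^{(\beta_i)}$ for $i=N-1$ and $i=N$.

**The path.** Put $\chi_i=\chi(u_i,u_i)$ for $i<N$, and $\chi_N=\chi^*$. Start with independent chains of laws $\chi_0,\dots,\chi_N$, with the tag in chain 0. For $i=0,\dots,N-1$, do the following.

1. Change the law of chain $i$ from $\chi_i$ to $\chi_{i+1}$. To do so, decrease $u$ in steps of at most $\zeta$, using $\chi(u,u)\to\chi(u',u)\to\chi(u',u')$. For $i=N-1$, decrease $u$ from $q$ to 0 and finish with $\chi(0,0)\to\chi^*$. Each arrow changes one block.
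2. Swap chains $i$ and $i+1$. Both have law $\chi_{i+1}$, so the effect is to move the tag up.

The number of steps does not depend on $n$.

Under each $\chi_i$, some component holds at least $n/K'$ observations. Given all other variables, $V$ is a quadratic in that component's mean, with leading coefficient of order $n$. The mean is uniform on an interval of length $2/\log n$. So $V$ falls in any given interval of length 2 with probability $O(n^{-1/2}\log n)$. Hence $\mathcal G^c$ has vanishing probability at every swap, and Lemma 3 applies.

**The density bound.** It remains to add the exponents in (10) over the chains.

A chain $i<N-1$ always has $u\in[u_{i+1},u_i]$. By (7), $f(u_i,b(u))\le f(u,b(u))$. Since $f$ is affine in $b$,

$$
F(b_i)-f(u,b_i)\le(b(u)-b_i)\big(T(u_i)-T(u)\big)\le\frac{\log K}{N-1}\big(T(u_i)-T(u_{i+1})\big).
$$

These terms sum to at most $\log K/(N-1)$.

Chain $N-1$ has law $\chi^*$ or has $u\in[0,q]$. In the second case,

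$$
F(\log K)-f(u,\log K)=\sum_cv_c\log\frac{Kv_c}{T(u)} .
$$

If $K'=K+1$, all $v_c$ equal $u$ and this is 0. If $K'=K$, it is convex in $u$ by the log-sum inequality. It equals $q\log K$ at $u=0$ and 0 at $u=q$, so it is at most $q\log K$.

Chain $N$ always has law $\chi^*$. We may therefore take

$$
M=(N+1)\exp\Big\{n\Big(\mathbb 1\{K'=K\}\,q\log K+\frac{\log K}{N-1}+(N+1)\epsilon'\Big)\Big\}.
$$

Choose $N$ large and then $\epsilon'$ small, so that the last two terms sum to less than $\epsilon$. Lemma 3 proves both results. ∎

## G Proof of Theorem 3

Choose units in which $s=1$, and let $J=\lfloor n/100\rfloor$. We apply Lemma 2 with explicit constants. Here $H=Kq\log K=\log2$.

**The prior.** The count in Appendix E applies without the term $\eta\log K$, since a wrong label has only one possible value. As $H_2(0.01)+\log2-H_2(0.49)<0.0563$, we may take $\vartheta=0.0563$.

Placing all observations in one broad component has prior probability $e^{-o(n)}$ and gives $V=n\log\bar\sigma+o(n)$. So we may take $U_+=\frac12\log(1+R^2/4)$.

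**The boundary layer.** For a standard normal $\xi$,

$$
\inf_\mu\mathbb E\min\{(\xi-\mu)^2,4\}=\mathbb E\min\{\xi^2,4\}>0.92,\qquad\mathbb E(\xi-3)_+<0.0004 .
$$

By Glivenko–Cantelli and the law of large numbers, each cluster eventually satisfies

$$
\inf_\mu\sum_j\min\{(\xi_j-\mu)^2,4\}\ge0.46n,\qquad\Big|\sum_{j\in A}\xi_j\Big|\le3|A|+0.0002n, \tag{11}
$$

the second for every subset $A$ of the cluster.

Let $z\in B$. Component $k$ consists of *native* observations from cluster $k$ and $\eta_kn$ *foreign* ones, where $\eta_1+\eta_2=0.01-o(1)$. Its size is between $(0.49-o(1))n$ and $(0.51+o(1))n$, and at least 97% of it is native.

The native observations are cluster $k$ with at most $0.01n$ points removed. By (11), their sum of squares about their mean is at least $0.42n$. Since the $\xi_j$ sum to $o(n)$ over the cluster, (11) also places that mean within $0.07$ of $a_k$. The foreign mean is within $3+0.0002/\eta_k$ of the other centre.

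Let $x_k$ be $\eta_k$ times the squared distance between the two means, with $x_k=0$ if $\eta_k=0$. Put $R'=R-3.07\ge0.795R$. Then $x_k\ge\eta_kR'^2-0.0004R'$, and so

$$
x_1+x_2\ge0.0099R'^2,\qquad2.3\,(x_1+x_2)\ge R^2/70 .
$$

Splitting the variance of component $k$ into within-group and between-group parts gives

$$
\hat\sigma_k^2\ge\frac{0.42+0.97x_k}{0.51+o(1)}\ge0.82\,(1+2.3x_k).
$$

Hence, for every $\theta$,

$$
\frac Vn\ge\sum_k\frac{m_k}{2n}\log\hat\sigma_k^2\ge U_-:=0.244\log\Big(1+\frac{R^2}{70}\Big)-0.1 .
$$

At $R=15$ we have $U_->0.250$ and $0.12\,U_+<0.243$. The difference $U_--0.12\,U_+$ increases for $R\ge15$, because $0.244/(70+R^2)>0.06/(4+R^2)$. Since $0.12\log2-0.0563>0.026$, Lemma 2 with $\alpha=0.12$ gives $\kappa\le e^{-0.026n}$ eventually.

**The posterior.** We use Schwartz's theorem in exponential form [17, 19]. It states that if the prior gives positive mass to every Kullback–Leibler neighbourhood of the true law, then for every weak neighbourhood $\mathcal U$ of that law there is $c>0$ such that $\mathcal U^c$ eventually has posterior mass at most $e^{-cn}$. The hypothesis holds because the true parameter $\theta^*$ is interior to the support of the prior, and the divergence is continuous at $\theta^*$.

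If a sequence of two-component mixtures converges weakly to the true law, its parameters converge to $\theta^*$ up to relabelling. To see this, pass to a subsequence on which all parameters converge, allowing $\mu_k=\pm\infty$ and $\sigma_k=0$. A component with positive limiting weight can neither escape nor degenerate, since the limit is a probability law without atoms. Identifiability of normal mixtures [20] then determines the limit.

So, outside a set of exponentially small posterior mass, $\theta$ lies in any prescribed neighbourhood of $\theta^*$ or of its relabelling. For $\theta$ close enough to $\theta^*$, an observation with $|\xi_j|\le4$ is misallocated with conditional probability less than $0.001$. Eventually fewer than $0.001n$ observations have $|\xi_j|>4$. The allocations are conditionally independent, so Hoeffding's inequality and symmetry give $\pi(O^c)\le e^{-c'n}$ for some $c'>0$.

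Both claims now follow from Theorem 1, since $0.026>1/40$. ∎

## H Proof of Proposition 4

In this appendix $L(\theta)$ is the likelihood with the allocations summed out, and $W=L/\pi_0(L)=d\pi/d\pi_0$. With $N=1$, a swap is proposed every second scan, and each accepted swap is a restart. So for every $M>0$,

$$
\tau=\frac12\iint\min\Big\{\frac1{W(\theta)},\frac1{W(\theta')}\Big\}\pi(d\theta)\pi(d\theta')\ge\frac{\pi(W\le M)^2}{2M}. \tag{12}
$$

For $a\ge1$, let $\Theta_a$ be the part of the support of the prior on which $w_k\ge n^{-a}$, $\sigma_k\ge n^{-a}$ and $\mu_k^2\le2a\sigma_0^2\log n$ for all $k$. This set is convex, and $\pi_0(\Theta_a^c)=O(n^{-a})$.

Eventually $\max_j|y_j|\le\log n$. The gradient of $\log L$ and the reciprocal of the prior density are then bounded on $\Theta_a$ by a power of $n$. Given $\theta\in\Theta_a$, shrink $\Theta_a$ towards $\theta$ by a sufficiently large power of $n$. The resulting set has prior mass at least a negative power of $n$, and $L\ge L(\theta)/2$ on it. Hence there is $C_a$ such that

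$$
W\le n^{C_a}\quad\text{on }\Theta_a .
$$

In particular, the true parameter satisfies $W(\theta^*)\le n^{C_1}$.

The integral $\int_{\Theta_a^c}L(\theta)/L(\theta^*)\,\pi_0(d\theta)$ has mean $\pi_0(\Theta_a^c)$ over the data. By Markov's inequality and Borel–Cantelli, it is eventually $O(n^{2-a})$. Multiplying by $W(\theta^*)$ gives $\pi(\Theta_a^c)=O(n^{C_1+2-a})$. Take $a=C_1+3$, and apply (12) with $M=n^{C_a}$. ∎
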